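# A Direct Proof that Safety is Decidable for Monadic Multithreaded Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delzanno's Thread Definition Language (TDL) describes finite-control threads that generate names, exchange them, and start new threads. His main decidability theorem concerns monadic programs, in which each thread has at most one local variable. For these programs one can decide whether a finitely represented, upward closed set of violations is reachable.

We give a short, self-contained proof that works on the program itself. It uses no translation into another formalism and never computes predecessors. The procedure looks for a number $n$ such that no configuration is exactly $n$ steps away from a violation. This is a finite test, because $n$ steps involve at most $2n$ existing threads. For monadic programs such an $n$ exists by a case of Higman's lemma, which we also prove. It then suffices to run the program for fewer than $n$ steps.

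## 1 Introduction

Many concurrent programs use data, such as identifiers and private channels, that they only create, copy, and compare for equality. TDL (Delzanno 2007) isolates this behavior. A thread is a finite automaton whose local variables store names. Neither the number of threads nor the number of names is bounded during a run.

**The Problem.** A safety property forbids certain finite patterns of threads, for example two threads that own the same name. We want to decide whether a forbidden pattern can ever appear. For arbitrary TDL programs this is undecidable. Theorem 3 of Delzanno (2007), which is our subject, states that it is decidable for monadic programs.

**Symbolic Backward Analysis.** The original proof translates TDL into multiset rewriting with constraints and shows that the translation preserves runs in both directions. From earlier work it then imports a symbolic predecessor operator, the closure of monadic formulas under this operator, and an entailment test for which backward search terminates. Later proofs for Petri nets with names have a similar structure. They establish a well-quasi-ordering and monotonicity, construct finite bases of predecessor sets, and invoke the backward algorithm for well-structured systems.

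**Our Contribution.** We keep the standard ordering and replace the translation and all the symbolic machinery by a counting argument. Let $d(G)$ be the length of a shortest run from a configuration $G$ to a violation, and let $b$ bound the number of threads in a forbidden pattern. The proof rests on three facts.

1. If $G$ embeds in $H$, then $d(H)\le d(G)$.
2. If $d$ takes the finite value $n$, it does so on a configuration with at most $b+2n$ threads.
3. For monadic programs, in every infinite sequence of configurations some term embeds in a later one.

By (1) and (3), $d$ misses some natural number. By (2), we can find such a number. It exceeds every finite value of $d$, so a bounded search decides safety.

**Plan of the Paper.** Section 2 recalls TDL. Section 3 gives the procedure and proves that, for any TDL program, its answer is correct whenever it stops. Section 3.1 proves that it stops on monadic programs. Section 4 compares the proof with earlier ones and credits its ingredients.

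## 2 Thread Definition Language (TDL)

This section restates the model of Delzanno (2007).

**Terminology.** Fix constants $c_1,\dots,c_m$ and a further constant $\bot$, all denoting different names. An *expression* is a variable or a constant. A *guard* is a conjunction of equalities and disequalities between expressions. An *assignment* simultaneously sets some variables to the values of expressions. We write $\oplus$ for multiset union and $\subseteq$ for multiset inclusion.

**Definition 1.** A *TDL program* is a finite set of thread definitions. Each has its own finite set of control locations, one of them initial, a finite list of local variables, and finitely many rules. A rule leads from one location to another and performs one of these actions.

- *Internal move:* check a guard and execute an assignment.
- *Name generation:* execute $x:=new$, which stores a name never used before in $x$.
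- *Thread creation:* start a thread in its initial location, setting its variables to values of the parent's expressions.
- *Sending*, $e!\langle \bar x\rangle$: offer the values of the variables $\bar x$ on the channel named by the expression $e$, with a guard and an assignment.
- *Receiving*, $e?\langle \bar y\rangle$: accept values for temporary variables $\bar y$ on the channel named by $e$, with a guard and an assignment that may read $\bar y$.

Sending and receiving occur together, in a single step of two distinct threads. The channel values and the message lengths must agree, and both guards must hold.

### 2.1 Operational Semantics

Rules test names only for equality, so the choice of a new name affects a run only by a renaming. We may therefore number the names. We use $0$ for $\bot$, then $1,\dots,m$ for the other constants, and then $m+1,m+2,\dots$ for generated names in order of creation.

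A *thread* is a term $s(a_1,\dots,a_r)$ giving a location and the values of the local variables. A *configuration* is a pair $G=\langle \nu_G,M_G\rangle$. Here $\nu_G\ge m$ is the last name issued, and $M_G$ is a finite multiset of threads with values in $\{0,\dots,\nu_G\}$. Name generation returns $\nu_G+1$ and increments the counter. A configuration is *initial* if $\nu_G=m$ and all its threads are in initial locations with all variables equal to $0$.

We write $G\Rightarrow G'$ for one step. A configuration has finitely many successors, and they can be computed. Besides this, we need only two properties, both immediate from Definition 1.

- **(S1)** A step changes $M_G=L\oplus F$ into $R\oplus F$, where $L$ consists of the one or two threads that execute a rule. The threads in $F$ have no influence on the step.
- **(S2)** Whether given rules apply to $L$ depends only on the locations in $L$ and on the equalities among its values and the constants. The rules prescribe the locations in $R$. They also prescribe each value in $R$, as a constant, a copy of a specified entry of $L$, or the new name $\nu_G+1$.

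**Example 1.** Let $P$ have one variable $x$, initial location $idle$, and the following rules, where $c$ is a constant.

$$
\begin{array}{ll}
idle\longrightarrow idle\ \ [run\ P\ with\ x:=\bot] \qquad & idle\longrightarrow own\ \ [x:=new]\\[3pt]
own\xrightarrow{\,c!\langle x\rangle\,} idle\ \ [x:=\bot] & idle\xrightarrow{\,c?\langle y\rangle\,} own\ \ [x:=y]
\end{array}
$$

Threads multiply, create names, and hand them over. A natural safety property is that no name ever has two owners. □

## 3 Verification of TDL Programs

As in Delzanno (2007), the set $U$ of violations is given by finitely many *constrained configurations*

$$s_1(\bar x_1)\mid\dots\mid s_k(\bar x_k)\ :\ \varphi .$$

We allow $\varphi$ to be any Boolean combination of comparisons $=$ and $<$ among the displayed variables and the constants $0,\dots,m$. A configuration is in $U$ if, for one of these formulas, it contains $k$ distinct threads in locations $s_1,\dots,s_k$ whose values satisfy $\varphi$. Membership in $U$ is thus decidable. Let $b$ be an upper bound on $k$ over the given formulas.

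Properties of pure names need only equality and its negation. We admit $<$ because Delzanno's constraints do. Here, as in his encoding, it compares generated names by their order of creation.

The *distance* $d(G)\in\mathbb N\cup\{\infty\}$ is the least number of steps in a run from $G$ to $U$. It is defined for all configurations, reachable or not. We call $G$ *safe* if $d(G)=\infty$. Given $G$ and $n\in\mathbb N$, we can decide whether $d(G)=n$ by listing the runs from $G$ of length at most $n$.

**Comparing Configurations.** Let $V(G)$ consist of $0,\dots,m$ and the names stored in the threads of $G$.

**Definition 2.** $G$ *embeds* in $H$, written $G\preceq H$, if some strictly increasing map $f:V(G)\to V(H)$ fixes $0,\dots,m$ and satisfies $f(M_G)\subseteq M_H$.

This relation is reflexive and transitive. Embeddings preserve the truth of every constraint $\varphi$, so $G\in U$ and $G\preceq H$ imply $H\in U$.

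**Lemma 1.** *If $G\preceq H$, then $d(H)\le d(G)$.*

*Proof.* Let $f$ embed $G$ in $H$, and let a step $G\Rightarrow G'$ change $L\oplus F$ into $R\oplus F$. Write $M_H=f(L)\oplus f(F)\oplus E$. If the step generates a name, extend $f$ by $\nu_G+1\mapsto\nu_H+1$. The map remains strictly increasing.

Since $f$ is injective and fixes the constants, (S2) shows that the same rules apply to $f(L)$ and produce $f(R)$. Thus $H\Rightarrow H'$ with $M_{H'}=f(R)\oplus f(F)\oplus E$, and $G'\preceq H'$.

Repeating this along a run from $G$ to $U$ gives a run of the same length from $H$ to $U$. □

**Small Witnesses.** The next lemma takes the place of the predecessor operator.

**Lemma 2.** *If $d(G)=n<\infty$, then by deleting threads from $G$ we can obtain a configuration $K$ with at most $b+2n$ threads and $d(K)=n$.*

*Proof.* Take a run of $n$ steps from $G$ to $U$, and follow the individual threads along it. In its last configuration, choose at most $b$ threads that witness the violation. Keep a thread of $G$ if it executes a rule during the run or is one of these witnesses. At most $b+2n$ threads are kept.

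The remaining threads of $G$ never move. Delete them from every configuration of the run, leaving the counters unchanged. By (S1) the result is a run, and it ends in $U$ because the witnesses are still present. Its first configuration $K$ therefore has $d(K)\le n$. Since $K\preceq G$, Lemma 1 gives $d(K)\ge n$. □

**The Procedure.** Call $n\in\mathbb N$ a *gap* if no configuration has distance exactly $n$.

**Proposition 1.** *For every TDL program and every set $U$ given as above:*

*(a) it is decidable whether a given $n$ is a gap;*

*(b) if $n$ is a gap, then every configuration $G$ is safe or has $d(G)<n$.*

*Proof.* (a) By Lemma 2 it suffices to examine configurations $K$ with at most $b+2n$ threads. Renumber $V(K)$ consecutively from $0$, preserving the order, and set the counter to the largest resulting number. The old and new configurations embed in each other, so they have the same distance by Lemma 1. We may thus assume $\nu_K\le m+r(b+2n)$, where $r$ bounds the number of variables of a thread. This leaves a finite list of configurations, and we test $d(K)=n$ for each.

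(b) Suppose $n\le d(G)<\infty$. On a shortest run from $G$ to $U$, the configuration $n$ steps before the end has distance exactly $n$. So $n$ is not a gap. □

To verify a configuration $G_0$, proceed as follows.

> 1. Test $n=0,1,2,\dots$ until a gap is found.
> 2. Answer *unsafe* if some run from $G_0$ reaches $U$ in fewer than $n$ steps, and *safe* otherwise.

By Proposition 1, each test is effective and any answer given is correct.

In Example 1 the violations are given by $own(x)\mid own(y):x=y$. If the owners hold pairwise different names, they still do after any step. Hence $1$ is a gap, and every configuration outside $U$ is safe.

### 3.1 Monadic TDL Programs

It remains to show that a gap exists when threads store only one name.

**Definition 3.** A TDL program is *monadic* if each thread definition has at most one local variable.

Delzanno also limits message templates to one variable. We do not need this condition.

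The following lemma is a case of Higman's lemma (1952). We prove it by the minimal bad sequence argument of Nash-Williams (1963).

**Lemma 3.** *For a monadic program, every infinite sequence of configurations $G_0,G_1,\dots$ has indices $i<j$ with $G_i\preceq G_j$.*

*Proof.* Every infinite sequence in $\mathbb N$ has an infinite nondecreasing subsequence: repeatedly choose a least term among those after the previous choice. Doing this one coordinate at a time gives the same statement for $\mathbb N^k$, ordered coordinatewise (Dickson's lemma).

Let $Q$ be the set of locations, and regard a thread without variables as storing $0$. The *rank* of $G$ is the number of names in $V(G)$ greater than $m$. Call an infinite sequence *bad* if it violates the lemma, and suppose one exists. Choose $G_0,G_1,\dots$ in turn, taking $G_i$ of least rank such that $G_0,\dots,G_i$ begins a bad sequence. The resulting sequence is itself bad.

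On configurations of rank $0$, embedding is inclusion of multisets over the finite set $Q\times\{0,\dots,m\}$. By Dickson's lemma, only finitely many $G_i$ have rank $0$. For each of the others, define:

- $a_i$, the largest name in $V(G_i)$;
- $v_i\in\mathbb N^Q$, which counts by location the threads storing $a_i$;
- $G_i^-$, obtained from $G_i$ by deleting these threads.

Each thread stores only one name, so $V(G_i^-)=V(G_i)\setminus\{a_i\}$.

By Dickson's lemma there are indices $i_0<i_1<\cdots$ with $v_{i_0}\le v_{i_1}\le\cdots$. Since $G_{i_0}^-$ has smaller rank than $G_{i_0}$, the sequence

$$G_0,\ \dots,\ G_{i_0-1},\ G_{i_0}^-,\ G_{i_1}^-,\ \dots$$

is not bad. So one of its terms embeds in a later one.

If the earlier term is $G_i$ with $i<i_0$, the later one is $G_j$ or $G_j^-$ for some $j>i$. Either way $G_i\preceq G_j$, a contradiction.

Otherwise some $f$ embeds $G_i^-$ in $G_j^-$, where $i<j$ and $v_i\le v_j$. Extend $f$ by $a_i\mapsto a_j$. The extension is strictly increasing, since these names are the largest on each side. Because $v_i\le v_j$, it maps the threads deleted from $G_i$ into those deleted from $G_j$. Again $G_i\preceq G_j$, a contradiction. □

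We can now prove Theorem 3 of Delzanno (2007).

**Theorem 1.** *Given a monadic TDL program and an upward closed set $U$ of violations, represented by finitely many constrained configurations, it is decidable whether a given configuration $G_0$ is safe. It is also decidable whether all initial configurations, with any number of threads, are safe.*

*Proof.* Suppose there is no gap. For each $n\in\mathbb N$ choose $H_n$ with $d(H_n)=n$. Lemma 3 gives $i<j$ with $H_i\preceq H_j$. By Lemma 1,

$$j=d(H_j)\le d(H_i)=i,$$

which is absurd. Hence the procedure finds a gap $n$ and decides whether $G_0$ is safe.

For the second claim, note that deleting threads from an initial configuration leaves an initial configuration. By Proposition 1(b) and Lemma 2, if some initial configuration is unsafe, then so is one with at most $b+2n$ threads. There are finitely many of these, and we check each. □

**Remark.** For monadic programs, every set $U$ that is upward closed under $\preceq$ has a representation of the required form. Indeed, keep choosing members of $U$ in which no earlier choice embeds. By Lemma 3 this stops. Describe each chosen configuration by its threads and all comparisons among their values and the constants.

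## 4 Conclusions and Related Work

Safety of a monadic TDL program can be decided by executing it for a bounded number of steps from finitely many configurations. The procedure needs only the successor relation and a membership test for $U$. Embeddings occur only in its justification, and the restriction to one variable is used only in Lemma 3. The gain is in the proof. Exhaustive enumeration is expensive, and we claim no improvement in running time over symbolic search.

**Related Work.** The theorem is due to Delzanno (2007). Our proof dispenses with his encoding and its simulation theorem, and with the imported results on symbolic predecessors, variable elimination and entailment.

Combining monotonicity with a well-quasi-ordering is the method of well-structured transition systems (Abdulla et al. 1996; Finkel and Schnoebelen 2001). The sets $\{G:d(G)\le n\}$ are the iterates of the backward algorithm, and the existence of a gap is the familiar fact that they stabilize. Lemmas 1 and 3 are therefore standard in substance. Our ordering is essentially the one used for data nets by Lazić et al. (2008). The simplification lies in detecting stabilization through Lemma 2, without representing these sets.

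The closest direct proof we know is that of Rosa-Velardo and de Frutos-Escrig (2010, Section 5) for Petri nets with name creation. After treating the ordering and monotonicity, they find least markings that have a predecessor, characterize the predecessors of an upward closed set, reduce to finitely many firing modes, and compute a basis. They then apply the general decidability theorem. Lemma 2 and Proposition 1 replace all of these steps, as well as the translation needed to apply their result to TDL. Lasota (2016) applies the general framework to nets over homogeneous data domains. Abdulla et al. (2026) treat shared-memory threads with fresh values and one local register by a reduction to nets with names. The forward algorithm of Blondin, Finkel and McKenzie (2017) avoids predecessors, but needs ideal decompositions and effective operations on ideals.

The remaining ingredients also have precedents. That a short covering run needs few tokens is used in Rackoff's (1978) argument for vector addition systems, and in the analysis of the backward algorithm by Bozzelli and Ganty (2011). Bingham and Hu (2005) and Abdulla, Haziza and Holík (2013) verify classes of well-structured systems by examining configurations of increasing size, with fixpoint computations at each size. Finally, a gap is a completeness threshold in the sense of bounded model checking (Biere et al. 1999). Stoilkovska et al. (2019) search for a related diameter bound in parameterized systems by means of quantified SMT queries.
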